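# When Is Cost-Proportionate Rejection Sampling Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

*Cost-proportionate rejection sampling makes a classifier learner cost-sensitive without showing it any example twice, but it discards most of the data. We ask whether another black box conversion can do better when costs are heavy-tailed. Suppose that the costs have a bounded $q$-th moment and that the learner reaches excess error $\varepsilon$ from $d/\varepsilon^2$ distinct examples. Among conversions whose number of calls is at most a small power of $d$, the optimal sample size is, up to logarithmic factors, $d/\varepsilon^{2+1/(q-1)}$ for $q\ge 3/2$, $d/\varepsilon^4$ for $4/3\le q\le 3/2$, and $d/\varepsilon^{q/(q-1)}$ for $1<q\le 4/3$. Thus rejection sampling is optimal exactly when $q\ge3/2$. For heavier tails it is beaten by a new method, imputed costing, which for $q\le 4/3$ matches direct use of the weights. We also determine the trade-off between examples and rounds of calls.*

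## 1 Introduction

In applications such as direct marketing, a few examples carry misclassification costs thousands of times larger than the rest. Zadrozny, Langford and Abe [18] showed how to give such problems to an ordinary classifier learner. They observed that resampling with replacement creates duplicates, on which learners can overfit badly. Their remedy is to keep each example with probability proportional to its cost, and their *costing* algorithm votes over many such subsamples. The subsamples can be tiny: on one of their datasets, about 35 of some 48,000 examples survive.

If the learner cannot be trusted with duplicates, is this loss necessary? A conversion could also relabel examples, invent new ones, reuse them across calls, or adapt each call to earlier answers.

Earlier work bearing on this question is of three kinds. The first analyzes the *transparent box*, in which weighted empirical cost is minimized directly [4, 5]. The second concerns sampling. Block and Polyanskiy [2] show that truncated rejection sampling is an essentially optimal way to produce an approximate draw from the reweighted distribution. This is the closest result to ours, but a conversion need not train on that distribution. The third concerns the sample cost of boosting. It includes lower bounds for smooth boosting [1] and upper bounds that depend on the complexity of the learner's output class [7, 11].

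We answer the question for costs with a bounded $q$-th moment. Put $\beta=1/(q-1)$. Table 1 gives the exponent of $1/\varepsilon$ in the number of examples needed for excess cost $\varepsilon$. The column for the best black box conversion is our contribution.

| Moment | Rejection sampling | Best black box conversion | Transparent box |
|---|---|---|---|
| $q\ge2$ | $2+\beta$ | $2+\beta$ | $2$ |
| $3/2\le q\le2$ | $2+\beta$ | $2+\beta$ | $1+\beta$ |
| $4/3\le q\le3/2$ | $2+\beta$ | $4$ | $1+\beta$ |
| $1<q\le4/3$ | $2+\beta$ | $1+\beta$ | $1+\beta$ |

**Table 1. Sample complexity exponents.**

The upper bound replaces the expensive examples by a learned function of the input, which is then added to the weights of all examples. It builds on residual boosting [9, 14, 17] and on the principle that a calibrated, multiaccurate predictor yields an agnostic learner [3, 12]. We apply these ideas to each band of costs separately. A hyperbolic link [10] keeps each model's total weight comparable to that of its band.

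The lower bound uses a learner that hands out useless classifiers one at a time, as in lower bounds for parallel boosting [15]. The difficulty is that a learner has no memory, so the conversion could try to exhaust this supply by reusing its data. Our learner prevents this by watermarking each answer with a short record of earlier training sets. Gaussian watermarks come from [6]. Tracing arguments against data reuse and union bounds over short transcripts come from adaptive data analysis [8, 16].

## 2 Theory and Methods

### 2.1 The Main Theorem

Examples $(x,y,c)$ are drawn independently from a distribution $D$, with input $x\in X$, label $y\in\{-1,1\}$ and cost $c\ge0$. Fix $q>1$ and choose the unit of cost so that $E[c^q]\le1$. With $z=cy$, a classifier $f:X\to\{-1,1\}$ has

$$\mathrm{cost}(f)=E[c\,I(f(x)\ne y)]=\tfrac12\big(E[c]-E[zf]\big).$$

We call $E[zf]$ the *profit* of $f$. A sequence of examples is *duplicate-free* if its inputs are distinct.

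**Definition 2.1.** *A learner $A$ is a randomized map from finite sequences of labeled examples to classifiers. It keeps no memory between calls. It has capacity $d$ for a class $H$ if, for every distribution $P$ on $X\times\{-1,1\}$ and every $k\ge1$,*

$$\Pr_{S\sim P^k}\Big[S\text{ is duplicate-free and }\mathrm{err}_P(A(S))>\inf_{h\in H}\mathrm{err}_P(h)+\sqrt{d/k}\Big]\le\tfrac13 .$$

When the inputs have a density, this is the usual agnostic PAC guarantee. The output need not belong to $H$.

**Definition 2.2.** *A $(\rho,Q)$-conversion receives $n$ examples from $D$, calls $A$ at most $Q$ times in at most $\rho$ rounds, and outputs a classifier $f$. The training sets in a round are arbitrary functions of the examples, the conversion's coins, and the classifiers returned in earlier rounds. The conversion knows $X,q,d,\varepsilon$, but not $H$, and its computation is unlimited. It is $\varepsilon$-accurate if, for all $X$, $H$, $D$ and all $A$ of capacity $d$ for $H$,*

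$$\Pr\Big[\text{the $n$ examples are duplicate-free and }\mathrm{cost}(f)>\inf_{h\in H}\mathrm{cost}(h)+\varepsilon\Big]\le\tfrac13 .$$

Constants may depend on $q$, and a tilde hides powers of $\ln d$.

**Theorem 2.1.** *(Optimal Conversion) For every $q>1$ there is a constant $a$ such that the following holds for all sufficiently small $\varepsilon$, all $\rho\ge1$, all $Q\ge\varepsilon^{-3}$ and all $d\ge Q^a$. The least sample size of an $\varepsilon$-accurate $(\rho,Q)$-conversion is $\tilde\Theta(n^*)$, where*

$$n^*=d\,\varepsilon^{-1-\beta}+d\,\varepsilon^{-2-\beta}\min_{1\le s\le\min(\rho,\varepsilon^{-2})}s^{1-\beta/2}.\tag{1}$$

For $q\ge3/2$ the minimum is at $s=1$, so additional rounds do not help. For $q<3/2$ it is at the largest allowed $s$. Taking $\rho\ge\varepsilon^{-2}$ gives the black box column of Table 1.

Costing is a one-round conversion. The case $\rho=1$ therefore shows that, in the worst case, no way of aggregating $Q$ rejection samples improves on a single one by more than logarithmic factors.

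The rest of this section proves the upper bound. Section 3 proves the lower bound.

### 2.2 Black Box: Rejection Sampling with Signed Weights

We first put the method of [18] in the form we need.

**Lemma 2.2.** *(Fitting) Let $r$ be a known function of $(x,y,c)$ with $|r|\le M$ and $E|r|\le\mu$, and let $0<\tau\le\mu$ and $0<\delta\le1/2$. There is a procedure $\mathrm{Fit}(r)$ that uses $O(dM\mu\tau^{-2}\ln(1/\delta))$ fresh examples and one round of $O(\ln(1/\delta))$ calls. With probability at least $1-\delta$, either these examples contain a duplicate or its output $f$ satisfies*

$$E[rf]\ge\sup_{h\in H}E[rh]-\tau .$$

*Proof.* Let $\mu_0=E|r|$. If $\mu_0\le\tau/2$, every classifier qualifies. Otherwise, a trial draws $\lceil100dM\mu/\tau^2\rceil$ examples, accepts each with probability $|r|/M$, labels it $\mathrm{sign}(r)$, and runs $A$.

The number $k$ accepted is binomial with mean at least $100d\mu_0^2/\tau^2\ge25$. By Chebyshev's inequality it is below half its mean with probability less than $1/6$. Given $k$, the accepted examples are independent draws from a distribution $P$ with $E[rf]=\mu_0(1-2\,\mathrm{err}_P(f))$ for all $f$. When $k$ is at least half its mean, $2\mu_0\sqrt{d/k}\le\tau/2$.

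Hence a trial is duplicate-free and falls more than $\tau/2$ short of the supremum with probability at most $1/2$. Run $\lceil\log_2(2/\delta)\rceil$ independent trials, estimate each $E[rf]$ within $\tau/4$, and keep the best. Since $E[r^2]\le M\mu$, Bernstein's inequality gives these estimates within the stated budget. □

The moment assumption gives $E[c\,I(c>Z)]\le Z^{-1/\beta}$. Taking $r=z\,I(c\le Z)$ with $Z=\Theta(\varepsilon^{-\beta})$ shows that truncated rejection sampling succeeds with $O(d\varepsilon^{-2-\beta})$ examples.

### 2.3 Black Box: Imputing the Large Costs

#### 2.3.1 Imputed costing

Write $[t]_M$ for $t$ clipped to $[-M,M]$. Let $J$ be the least integer with $2^{-J/\beta}\le\varepsilon/8$. For $1\le j\le J$, define *band* $j$ by

$$z_j=z\,I(2^{j-1}<c\le2^j),\qquad p_j=2^{-(j-1)/\beta}.$$

Then $E|z_j|\le p_j$ and $p_j>\varepsilon/8$. Set

$$\tau=\frac{\varepsilon}{8J},\qquad R_j=\operatorname{arcsinh}\frac{2^j}{p_j},\qquad R=1+\max_jR_j,\qquad N_j=\frac{4R^2p_j^2}{\tau^2}.$$

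Both $J$ and $R$ are $O(\ln(1/\varepsilon))$.

The algorithm has a parameter $b\in\{0,\dots,J\}$. Costs up to $Z=2^b$ are used directly, through $z_{\rm lo}=z\,I(c\le Z)$. Each band $j>b$ has a score $s_j:X\to[-R_j,R_j]$, which defines

$$g_j=p_j\sinh s_j,\qquad r_j=z_j-g_j(x),\qquad g=\sum_{j>b}g_j .$$

**Imputed-Costing(Learner $A$, cut $b$)**

1. Set $s_j\equiv0$ for $b<j\le J$.
2. **Repeat:**
   - (a) For each $j$ whose score is new or has just changed, let $f_j=\mathrm{Fit}(r_j)$.
   - (b) Let $f_0=\mathrm{Fit}(z_{\rm lo}+[g]_Z)$. Let $f=\mathrm{sign}(g)$ where $|g|>Z$, and $f=f_0$ elsewhere.
   - (c) On fresh examples, estimate $E[r_j\phi]$ within $\tau$ for all $j>b$ and $\phi\in\{f_j,-f\}$. If no estimate exceeds $2\tau$, **output** $f$.
   - (d) Otherwise take one pair $(j,\phi)$ whose estimate exceeds $2\tau$. Replace $s_j$ by $[s_j+\lambda_j\phi]_{R_j}$, where $\lambda_j=\tau/(2Rp_j)$.

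Every fit and estimate uses failure probability $\delta=\varepsilon^3$. The algorithm stops with an arbitrary output if some band would be updated more than $N_j$ times. Steps (a) and (b) share one round of calls. With $b=J$ the algorithm is truncated rejection sampling.

**Theorem 2.3.** *(Correctness) For small $\varepsilon$, imputed costing is $\varepsilon$-accurate. It uses at most $K_b=1+\sum_{j>b}N_j$ rounds and at most $\varepsilon^{-3}$ calls.*

*Proof.* The stopping rule bounds the rounds by $K_b$. It also bounds the numbers of fits, estimates and calls by $\varepsilon^{-2}$ times a power of $\ln(1/\varepsilon)$. By a union bound, we may assume that all fits and estimates succeed. The bounds on $E|r|$ that they require are maintained by the following argument.

Consider the potential

$$\Phi_j=E[p_j\cosh s_j-z_js_j].$$

It starts at $p_j$ and is always at least $-R_jp_j$. While $\Phi_j\le p_j$, we have

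$$E|g_j|\le E[p_j\cosh s_j]\le Rp_j.\tag{2}$$

For $|t|\le1$, $\cosh(s+t)\le\cosh s+t\sinh s+t^2\cosh s$. An update has $E[r_j\phi]\ge\tau$, so before clipping it changes $\Phi_j$ by at most

$$-\lambda_j\tau+\lambda_j^2Rp_j=-\frac{\tau^2}{4Rp_j}.$$

Clipping cannot increase the integrand. Indeed, its derivative $p_j\sinh s-z_j$ is nonnegative for $s\ge R_j$ and nonpositive for $s\le-R_j$. Thus (2) holds throughout, band $j$ is updated at most $N_j$ times, and the algorithm ends in step (c).

Now fix $h\in H$. Where $|g|>Z$, the weight $z_{\rm lo}+[g]_Z$ is zero or has the sign of $g$. Replacing $f_0$ by $f$ therefore loses nothing on this weight. Also, $f$ maximizes $(g-[g]_Z)f$ pointwise. Consequently

$$E[(z_{\rm lo}+g)(h-f)]\le\tau .$$

At termination, $E[r_jh]\le E[r_jf_j]+\tau\le4\tau$ and $E[-r_jf]\le3\tau$. Since

$$z=z_{\rm lo}+g+\sum_{j>b}r_j+z\,I(c>2^J),$$

we obtain $E[z(h-f)]\le\tau+7J\tau+\varepsilon/4\le2\varepsilon$. The excess cost is half of this quantity. □

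#### 2.3.2 Sample complexity of imputed costing

**Theorem 2.4.** *(Sample Complexity) If $d\ge\varepsilon^{-2}$, some choice of $b$ uses at most $\rho$ rounds and $\tilde O(n^*)$ examples.*

*Proof.* Fix $1\le s\le\min(\rho,\varepsilon^{-2})$ and take the least $b$ with $K_b\le s$. It exists because $K_J=1$. If $b>0$, then $s<K_{b-1}=\tilde O(p_b^2/\varepsilon^2)$, so

$$2^b=\tilde O\big((\varepsilon\sqrt s)^{-\beta}\big).$$

This also holds when $b=0$. By (2), step (b) can use $M=2^{b+1}$ and $\mu=1+RJ$. Over all rounds it consumes

$$\tilde O(s2^bd\varepsilon^{-2})=\tilde O(d\varepsilon^{-2-\beta}s^{1-\beta/2})\tag{3}$$

examples.

In step (a), band $j$ is fitted at most $N_j+1$ times, with $M=2^{j+1}$ and $\mu=(R+1)p_j$. This consumes $\tilde O(d2^jp_j^3\varepsilon^{-4})$ examples. The expression is geometric in $j$, so it is largest at $j=b+1$ or $j=J$. At $j=b+1$ it is bounded by (3), because $p_{b+1}^2/\varepsilon^2\le N_{b+1}\le s$. At $j=J$ it is $\tilde O(d\varepsilon^{-1-\beta})$.

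By Bernstein's inequality, step (c) needs $\tilde O(2^jp_j\varepsilon^{-2})$ examples per round for band $j$. There are at most $s\le d$ rounds, so this is within the bound for step (a). Minimizing over $s$ gives (1). □

## 3 Worst-case evaluation

We now prove the lower bound under the assumptions of Theorem 2.1. Terms written $o(1)$ tend to zero as $d\to\infty$. The first term of (1) comes from the standard argument about unseen points.

**Lemma 3.1.** *(Statistical Bound) Every $\varepsilon$-accurate conversion needs $\Omega(d\varepsilon^{-1-\beta})$ examples.*

*Proof.* Divide $X=[0,1]$ into $m=\lfloor d/2\rfloor$ equal cells, and let $H$ consist of the classifiers that are constant on cells. By Hoeffding's inequality, empirical error minimization has capacity $d$.

Give each cell a hidden random sign, and draw $x$ uniformly. With probability $\pi=(8\varepsilon)^{1+\beta}$, use the cell's sign as the label and $\pi^{-1/q}$ as the cost. Otherwise use label $1$ and cost $0$. Then $E[c^q]=1$, $E[c]=8\varepsilon$, and some member of $H$ has cost zero.

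If $n\pi\le m/20$, then with probability at least $0.9$ at least half the cells contain no costly example. Given the output, its error rates on those cells are independent, lie in $[0,1]$, and have mean $1/2$. Its cost then exceeds $\varepsilon$ with probability $1-o(1)$. □

### 3.1 The distribution used

We may decrease $d$ by a constant factor so that $d=w^{20}$ for an integer $w$. For a large enough constant $a$, we have $w\ge Q^2$ and $w\ge\varepsilon^{-4-2\beta}$. Let $X=\{1,\dots,d^5\}$. Redefining $p_j$ and $J$, put

$$B=\ln d,\quad\gamma=16B\varepsilon,\quad\eta=4B\gamma,\quad p_j=\frac{2^{-j/\beta}}B,\quad T_j=\Big\lfloor\Big(\frac{p_j}{4B\eta}\Big)^2\Big\rfloor .$$

If $T_1=0$, then $1/\varepsilon=\tilde O(1)$ and Lemma 3.1 already proves the lower bound. Otherwise let $J$ be the largest index with $T_J\ge1$. Then

$$2^J\le\varepsilon^{-\beta},\qquad J+1\le B,\qquad T_j\le\varepsilon^{-2}\le w,\qquad \gamma\le 1/(16B^3).$$

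A *table* is a random function on $X$ with independent entries, and all tables are independent. Draw standard Gaussian tables $\theta_0$ and $\theta_{j,t}$ for $1\le j\le J$ and $1\le t\le T_j$. Define

$$G_0=\gamma\theta_0,\qquad G_j=\eta\sum_{t}\theta_{j,t}\quad(1\le j\le J),\qquad G_{J+1}=0,$$

and let $\ell_j=(G_j-G_{j+1})/p_j$ for $0\le j\le J$.

Under $D$ the input is uniform. Independently, the cost is $2^j$ with probability $p_j2^{-j}$ for $0\le j\le J$, and is otherwise zero. An example of cost $2^j$ has label mean $[\ell_j(x)]_{1/2}$. An example of cost zero has a fair label. Thus $E[c^q]=(J+1)/B\le1$.

Let $H=\{h^*\}$, where $h^*=\mathrm{sign}(\theta_0+U)$ and $U$ is a table uniform on $[-2B,2B]$.

With probability $1-o(1)$, the tables satisfy

$$|\theta_0|\le B,\qquad|\theta_{j,t}|\le B,\qquad|G_j|\le p_j/4\qquad\text{everywhere},\tag{4}$$

because each of at most $d^6$ conditions fails with probability at most $2e^{-B^2/2}$. Under (4) no label mean is clipped, and the cost levels telescope:

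$$E[z\mid x]=\sum_{j=0}^Jp_j\ell_j(x)=\gamma\theta_0(x).\tag{5}$$

Each $\theta_0(x)h^*(x)$ has mean $(1-o(1))/(2B)$ and variance at most $1$. By Chebyshev's inequality, $h^*$ has profit at least $\gamma/(4B)=4\varepsilon$ with probability $1-o(1)$.

The tables $\theta_{j,t}$ are decoys. They earn no profit, but they look attractive on a training set that weights costs $2^{j-1}$ and $2^j$ out of proportion. Obtaining one decoy of level $j$ will take about $2^jd/\varepsilon^2$ examples, and there are about $2^{-2(q-1)j}/\varepsilon^2$ of them. The product is $2^{(3-2q)j}d/\varepsilon^4$, which explains the threshold $q=3/2$.

### 3.2 The learner used

A *key* is a tuple $\kappa=(j,t,\Lambda,\nu)$ with *level* $1\le j\le J$, *depth* $1\le t\le T_j$, *list* $\Lambda\subseteq X$ of size at most $tw^{12}$, and *tag* $\nu\in\{1,\dots,d\}$. There are at most $e^{w^{14}}$ keys. Each has a standard Gaussian table $\xi_\kappa$, its *watermark*, and a table $U_\kappa$ uniform on $[-2B,2B]$. Its classifier is

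$$f_\kappa=\mathrm{sign}(\theta_{j,t}+\xi_\kappa+U_\kappa).$$

All tables are built into the learner. Write $\langle u,F\rangle=\sum_xu(x)F(x)$.

**Learner $A$(Sample $S$)**

1. If $|S|<2$ or $S$ has a duplicate, return the constant $1$. Otherwise shuffle $S$. Let $S'$ be its first $k=\lfloor|S|/2\rfloor$ examples and $S''$ the rest. Let $u(x)$ be the label of $x$ in $S'$, or $0$ if $x$ is absent.
2. If $\langle u,h^*\rangle\le\sqrt{dk}/2$, return the majority label of $S'$ as a constant.
3. Call $\kappa$ *traced* if $|\langle u,\xi_\kappa\rangle|\ge w^8\sqrt k$. At each level $j$, take a traced key of greatest depth, breaking ties in a fixed order. Let $t_j$ and $\Lambda_j$ be its depth and list. If there is none, let $t_j=0$ and $\Lambda_j=\emptyset$.
4. If some $\Lambda_j$ contains at least $w^7$ inputs of $S''$, return the constant $1$.
5. If some $t_j=T_j$, return $h^*$.
6. Choose $j$ maximizing $|\langle u,\theta_{j,t_j+1}\rangle|$. Form the key $\kappa$ with level $j$, depth $t_j+1$ and a uniformly random tag, whose list is $\Lambda_j$ together with the first $w^{12}$ inputs of $S'$.
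7. If $|\langle u,f_\kappa\rangle|\ge\langle u,h^*\rangle$, *issue* $\kappa$: return whichever of $\pm f_\kappa$ has positive correlation with $u$. Otherwise return $h^*$.

Passing step 2 forces $k>d/4$, so step 6 has enough inputs.

**Lemma 3.2.** *(Validity) For every value of the tables, $A$ has capacity $d$ for $H$.*

*Proof.* Let $S$ be drawn independently from any $P$. The guarantee is vacuous for $|S|=1$, so assume $|S|\ge2$.

Each $\Lambda_j$ is determined by $S'$ and has at most $w^{13}$ elements. Given $S'$, the successive inputs of $S''$ that fall in $\Lambda_j$ are independent draws from one distribution on that list. The probability that $L$ such draws are distinct is largest for the uniform distribution, and so is at most $\exp(-L(L-1)/(2w^{13}))$. Taking $L=w^7$, the probability that $S$ is duplicate-free and $A$ stops in step 4 is at most $Je^{-w/3}$.

Every other answer $f$ on a duplicate-free sample satisfies $\langle u,f\rangle\ge\langle u,h^*\rangle-\sqrt{dk}/2$. All answers lie in a fixed set of at most $2e^{w^{14}}+3$ classifiers, which includes $h^*$. By Hoeffding's inequality, with probability $1-o(1)$ each of them has empirical correlation on $S'$ within $w^8/\sqrt k$ of its true correlation. The excess error is then at most

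$$\tfrac14\sqrt{d/k}+w^8/\sqrt k\le\sqrt{d/|S|},$$

since $|S|\le3k$. □

### 3.3 Results

Fix a $(\rho,Q)$-conversion with $n\le d\varepsilon^{-2-\beta}$. Pad it with empty calls so that it has exactly $\min(\rho,Q)$ rounds of $Q$ calls, and hence at most $w$ calls. Draw the shuffles and the tag for each call in advance.

With probability $1-o(1)$, the $n$ inputs are distinct, the tags are distinct, and

$$\#\{\text{examples of cost }2^j\}\le B^2np_j2^{-j}\qquad(0\le j\le J).\tag{6}$$

The last claim follows from Markov's inequality. We condition on inputs, costs and tags with these properties. They are independent of the tables and shuffles.

#### 3.3.1 Scripted runs

The learner's decisions leak information about its tables. To control this, we first analyze runs in which the decisions are fixed beforehand.

A *script* assigns to each call either a constant answer, or a sign, a level $j$ and a *parent*. The parent is either absent or a call from an earlier round that was assigned the same level. A call's depth is one more than its parent's, or $1$ if it has none, and must not exceed $T_j$. There are at most $(2+2J(w+1))^w\le e^{w^2}$ scripts.

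In the *scripted run*, each call is answered as the script prescribes. A nonconstant answer is $\pm f_\kappa$, where $\kappa$ has the prescribed level and depth and the call's tag. Its list is the parent's list together with the first $w^{12}$ inputs of $S'$, or all of them if there are fewer.

At a given call, a key is *old* if it was issued in an earlier round. Define

$$V_{j,t}=\theta_{j,t}-\sum_{\kappa\text{ old, of level }j\text{ and depth }t}\xi_\kappa .$$

Let $k_j$ count the inputs of $S'$ that occur among the conversion's $n$ examples with cost $2^j$, and let $\sigma=w^9\sqrt k$.

**Lemma 3.3.** *(Scripted Runs) With probability $1-o(1)$, the output of every scripted run has profit less than $\varepsilon$, and every duplicate-free call with $k\ge1$ in every scripted run satisfies the following.*

- *(a) $|\langle u,\theta_0\rangle|\le2\gamma k_0/p_0+\sigma$.*
- *(b) $|\langle u,V_{j,t}\rangle|\le2\eta(k_{j-1}+k_j)/p_j+\sigma$ for all $j,t$.*
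- *(c) $\big|\big\langle u,\theta_0+\frac\gamma\eta\sum_{j=1}^JV_{j,t(j)}\big\rangle\big|\le2\gamma k_J/p_J+\sigma$ for all depths $t(1),\dots,t(J)$.*
- *(d) $|\langle u,2Bh^*-\theta_0\rangle|\le\sigma$.*
- *(e) Every key $\kappa=(j,t,\Lambda,\nu)$ that is not old is untraced and has $|\langle u,2Bf_\kappa-\theta_{j,t}\rangle|\le\sigma$.*
- *(f) Suppose an earlier duplicate-free call has first half $S'_0$, with $|S'_0|\le wd$, sharing at least $d/w^3$ inputs with $S$. Then $S''$ contains at least $w^7$ of the first $w^{12}$ inputs of $S'_0$.*

*Proof.* Fix a script. It suffices to show that, with probability at most $e^{-w^3}$, (4) holds and some assertion fails.

A scripted run consults a key's tables only after issuing that key. Since the tags are distinct, the tables of the successively issued keys are fresh independent copies. They are jointly independent of the $\theta$ tables, the examples, $U$ and the shuffles. The answers depend on the keys' lists only through these copies. In particular, the training sets are jointly independent of the shuffles.

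*Assertions (a)–(c).* Condition on the conversion's coins, the shuffles and the uniform tables of the issued keys. Let $W(x)$ be the standard Gaussian vector consisting of $\theta_0(x)$, all $\theta_{j,t}(x)$, and the issued watermarks at $x$, indexed by call. These vectors are independent across $x$.

Let $v$ be a fixed direction such that moving $W(x)$ along $v$ leaves $\theta_{j,t}(x)+\xi_\kappa(x)$ unchanged for every old key $\kappa$ of level $j$ and depth $t$. Condition also on the $n$ labels and on the component of every $W(x)$ orthogonal to $v$. This determines all earlier rounds' answers, and hence $u$.

The variables $v\cdot W(x)$ remain independent. Each has its Gaussian law reweighted by a likelihood $L_x$. If $x$ occurs in an example with cost $2^j$ and label $y$, then $L_x=1+y[\ell_j(x)]_{1/2}$, and we put $\alpha_x=2|\partial_v\ell_j|$. Otherwise $L_x=1$ and $\alpha_x=0$. Moving by $sv$ changes $\ln L_x$ by at most $|s|\alpha_x$. Completing the square gives

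$$E[e^{s\,v\cdot W(x)}\mid\cdots]=e^{s^2|v|^2/2}\,\frac{E_0[L_x(W(x)+sv)]}{E_0[L_x(W(x))]}\le e^{s^2|v|^2/2+|s|\alpha_x},$$

where $E_0$ integrates along $v$ with the unweighted Gaussian law. If $|v|^2\le2w$, Chernoff's method yields

$$\Pr\Big[|\langle u,v\cdot W\rangle|>\sum_x|u(x)|\alpha_x+\sigma\Big]\le2e^{-w^{17}/4}.\tag{7}$$

We use three directions. Each leaves the old answers unchanged and has $|v|^2\le2w$.

- For (a), take $v\cdot W=\theta_0$. Only $\ell_0$ changes, at rate $\gamma/p_0$.
- For (b), take $v\cdot W=V_{j,t}$. Only $\ell_{j-1}$ and $\ell_j$ change, each at absolute rate at most $\eta/p_j$.
- For (c), take $v\cdot W=\theta_0+(\gamma/\eta)\sum_jV_{j,t(j)}$. All of $G_0,\dots,G_J$ change at rate $\gamma$. Thus only $\ell_J$ changes, at rate $\gamma/p_J$.

There are at most $w^J$ choices of depths, so (7) survives the union bound.

*The output.* The argument for (a) also applies with the final classifier $f$ in place of $u$ and $|X|$ in place of $k$. It gives $\langle f,\theta_0\rangle\le2\gamma Bn+w^9d^{5/2}$. By (5), the profit of $f$ is $\gamma\langle f,\theta_0\rangle/d^5<\varepsilon$.

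*Assertions (d) and (e).* Given the $\theta$ tables, the earlier rounds and $u$, the table $U$ and the tables of all keys that are not old have their original laws. Under (4), $2Bh^*(x)$ has mean $\theta_0(x)$. Likewise $2Bf_\kappa(x)$ has mean within $E(|\xi_\kappa(x)|-B)_+\le1/|X|$ of $\theta_{j,t}(x)$.

By Hoeffding's inequality, each stated inequality fails with probability at most $e^{-w^{17}}$. Each key that is not old is traced with probability at most $2e^{-w^{16}/2}$. Both bounds survive a union over $e^{w^{14}}$ keys.

*Assertion (f).* Condition on both training sets and on $S'_0$ as an unordered set. We apply Hoeffding's inequality for sampling without replacement [13] twice. First, $S''$ receives at least a third of the shared inputs, except with probability $e^{-d/(18w^3)}$. It then contains at least a $1/(3w^4)$ fraction of the inputs of $S'_0$. The order of $S'_0$ is still uniform, so at least $w^8/6\ge w^7$ of its first $w^{12}$ inputs lie in $S''$, except with probability $e^{-w^4/18}$.

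Summing over calls and pairs of calls gives a total below $e^{-w^3}$. □

#### 3.3.2 The real run

**Theorem 3.4.** *(Black Box Bound) Let $n_0=d/(2^{q+3}B^2\gamma\eta)$. No $(\rho,Q)$-conversion is $\varepsilon$-accurate if*

$$n<n_02^J\qquad\text{and}\qquad n<n_02^jT_j\ \text{ for every level $j$ with }T_j<\rho.\tag{8}$$

*Proof.* The first inequality implies $n\le d\varepsilon^{-2-\beta}$, so the preceding analysis applies. Work on the event that (4), (6) and Lemma 3.3 hold and that $h^*$ has profit at least $4\varepsilon$.

Put $m_j=p_jd/(2\gamma\eta)$, which is at least $d$. We show by induction over calls that the real run follows a script, and that each call issuing a key of level $j$ satisfies

$$k\le wd,\qquad k_{j-1}+k_j\ge m_j.\tag{9}$$

Suppose this holds before the current call, and complete the script with constant answers. The current training set is the same in the real and scripted runs, so Lemma 3.3 applies to it. If $A$ returns in step 1, 2 or 4, the answer is a constant and the induction continues. Suppose instead that $A$ reaches step 5.

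*The size of the call.* Let $\Gamma=2B\langle u,h^*\rangle$. Step 2 gives $\Gamma>B\sqrt{dk}=Bw\sigma$. By (a) and (d), $\Gamma-2\sigma\le2\gamma Bk_0$, and so

$$\sqrt{dk}\le4\gamma k_0\le4\gamma\min(k,n).$$

The bound by $k$ gives $\sqrt{dk}\ge d/(4\gamma)$, and hence $\Gamma\ge d/\gamma$. The bound by $n$ gives $k\le16\gamma^2n^2/d\le wd$.

*No level is exhausted.* By (e), every traced key is old. Depth grows by at most one per round, so $t_j\le\rho-1$. This gives $t_j<T_j$ whenever $T_j\ge\rho$.

For any other level with $t_j>0$, follow the parents of the key selected in step 3. This gives a chain of $t_j$ earlier calls, each satisfying (9). Take any two of them. The list $\Lambda_j$ used by the later call contains the first $w^{12}$ inputs of the earlier call's first half, and the later call passed step 4. By (f), their first halves share fewer than $d/w^3$ inputs.

Each call in the chain therefore contributes at least $m_j-d/w^2\ge m_j/2$ examples of cost $2^{j-1}$ or $2^j$ that its predecessors did not. By (6),

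$$t_jm_j/2\le2^{q+1}B^2np_j2^{-j}.$$

Thus $t_j\le n/(n_02^j)<T_j$, and step 5 does not return $h^*$.

*A decoy wins.* No key of level $j$ and depth $t_j+1$ is traced, and there are at most $w$ old keys. Therefore

$$|\langle u,V_{j,t_j+1}-\theta_{j,t_j+1}\rangle|\le\sigma\qquad\text{for all }j.\tag{10}$$

By (6) and (8), $2\gamma k_J/p_J\le2\gamma B^2n_0\le\Gamma/4$. Combining (c), (d) and (10), with $\gamma/\eta=1/(4B)$ and $J\le B$, gives

$$\frac1{4B}\sum_{j=1}^J|\langle u,\theta_{j,t_j+1}\rangle|\ge\Gamma-\frac\Gamma4-3\sigma\ge\frac\Gamma2 .$$

The level $j$ chosen in step 6 thus has $|\langle u,\theta_{j,t_j+1}\rangle|\ge2\Gamma$. The new key has a new tag, so (e) gives $2B|\langle u,f_\kappa\rangle|\ge2\Gamma-\sigma\ge\Gamma$. Step 7 issues this key, which extends the script. Moreover, (b) and (10) give

$$2\eta(k_{j-1}+k_j)/p_j\ge2\Gamma-2\sigma\ge d/\gamma .$$

This proves (9) and completes the induction.

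The real run is therefore a scripted run, and its output has profit less than $\varepsilon$. Its excess cost is more than $3\varepsilon/2$. This happens, on a duplicate-free sample, with probability $1-o(1)$ over all choices including the tables. Some fixed value of the tables does at least as well, and Lemma 3.2 shows that it defines a valid learner. □

*Proof of Theorem 2.1.* Theorems 2.3 and 2.4 give the upper bound, and Lemma 3.1 gives the first term of the lower bound.

For the second term, note that $n_0=\tilde\Omega(d\varepsilon^{-2})$. Since $T_{J+1}=0$, we have $2^J=\tilde\Omega(\varepsilon^{-\beta})$, which corresponds to $s=1$ in (1). For $1\le j\le J$, the inequality $T_j\ge\frac12(p_j/(4B\eta))^2$ gives

$$2^jT_j=\tilde\Omega\big(\varepsilon^{-\beta}\,T_j^{\,1-\beta/2}\big).$$

When $T_j<\rho$, the value $s=T_j$ is allowed in (1). Thus every threshold in (8) is at least the second term of (1), up to logarithmic factors. □

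## 4 Discussion

When the costs have a bounded moment of order at least $3/2$, relabeling, reusing data and adapting to earlier answers improve on truncated rejection sampling by at most logarithmic factors in the worst case. For heavier tails, adaptivity gives a polynomial saving, while aggregation alone does not. These are worst-case statements. They are compatible with the gains from averaging observed in [18], and we have not tested imputed costing on data.

The treatment of duplicates matters. Suppose a learner keeps its guarantee on duplicates and also has an output class of VC dimension $O(d)$. Running it on a large resample with replacement approximately minimizes weighted empirical cost, which gives the transparent box rate.

Our result can also be stated for ordinary agnostic PAC learners, by moving the restriction from the learner to the conversion. If step 1 of our learner returns $h^*$ on samples with duplicates, the learner satisfies the ordinary guarantee for every distribution. The same proof then gives Theorem 2.1 for ordinary learners and conversions that never create duplicates within a training set.

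Our lower bound does not cover conversions that create duplicates for ordinary PAC learners with unrestricted outputs. It also does not cover conversions that make more than a small power of $d$ calls, since averaging that many answers can erase the watermarks.

## References

[1] Blanc, G., Hayderi, A., Koch, C. & Tan, L.-Y. The sample complexity of smooth boosting and the tightness of the hardcore theorem. arXiv:2409.11597, 2024.

[2] Block, A. & Polyanskiy, Y. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *Conference on Learning Theory*, 2023.

[3] Casacuberta, S., Gopalan, P., Kanade, V. & Reingold, O. How global calibration strengthens multiaccuracy. arXiv:2504.15206, 2025.

[4] Cortes, C., Greenberg, S. & Mohri, M. Relative deviation learning bounds and generalization with unbounded loss functions. *Annals of Mathematics and Artificial Intelligence*, *85*, 2019.

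[5] Cortes, C., Mansour, Y. & Mohri, M. Learning bounds for importance weighting. *Advances in Neural Information Processing Systems*, 2010.

[6] Cox, I., Kilian, J., Leighton, F. T. & Shamoon, T. Secure spread spectrum watermarking for multimedia. *IEEE Transactions on Image Processing*, *6:12*, 1997.

[7] da Cunha, A., Høgsgaard, M. M. & Paudice, A. Sample-near-optimal agnostic boosting with improved running time. arXiv:2601.11265, 2026.

[8] Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. & Roth, A. Generalization in adaptive data analysis and holdout reuse. *Advances in Neural Information Processing Systems*, 2015.

[9] Feldman, V. Distribution-specific agnostic boosting. *Innovations in Computer Science*, 2010.

[10] Ghai, U., Hazan, E. & Singer, Y. Exponentiated gradient meets gradient descent. *Algorithmic Learning Theory*, 2020.

[11] Ghai, U. & Singh, K. Sample-efficient agnostic boosting. *Advances in Neural Information Processing Systems*, 2024.

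[12] Gopalan, P., Hu, L., Kim, M. P., Reingold, O. & Wieder, U. Loss minimization through the lens of outcome indistinguishability. *Innovations in Theoretical Computer Science*, 2023.

[13] Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*, 13-30, 1963.

[14] Kalai, A. & Kanade, V. Potential-based agnostic boosting. *Advances in Neural Information Processing Systems*, 2009.

[15] Karbasi, A. & Larsen, K. G. The impossibility of parallelizing boosting. *Algorithmic Learning Theory*, 2024.

[16] Steinke, T. & Ullman, J. Interactive fingerprinting codes and the hardness of preventing false discovery. *Conference on Learning Theory*, 2015.

[17] Trevisan, L., Tulsiani, M. & Vadhan, S. Regularity, boosting, and efficiently simulating every high-entropy distribution. *IEEE Conference on Computational Complexity*, 2009.

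[18] Zadrozny, B., Langford, J. & Abe, N. Cost-sensitive learning by cost-proportionate example weighting. *IEEE International Conference on Data Mining*, 2003.
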